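# The price of inheritance in adaptive Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Q-learning (Sinclair, Banerjee and Yu, 2019) refines a partition of a metric state-action space, and every new cell inherits the estimate of its parent. Cao and Krishnamurthy reported that inheritance breaks the regret analysis, and removed it from their algorithm. We show that it breaks the algorithm as well. We determine its exact worst-case regret exponent for every horizon $H\ge2$, dimension $d$ and zooming dimension $z>0$. The exponent is the zooming exponent $\frac{z+1}{z+2}$ if and only if $d+2\le 2(H+1)(z+2)$, and it tends to $1$ as $d$ grows. We also show that the regret can stay nearly linear for a number of episodes exponential in $H$, so the published bound $\tilde O(H^{5/2}K^{\frac{d+1}{d+2}})$ is false. Finally, splitting cells at random times restores the zooming bound while keeping inheritance.

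## 1 Introduction

Adaptive discretization is a standard approach to reinforcement learning in continuous spaces. The learner keeps an optimistic value for each cell of a partition and splits the cells it visits often. In the Adaptive Q-learning algorithm of Sinclair et al. (2019), the children of a cell start from the value and visit count of their parent. Those authors state a regret bound of $\tilde O(H^{5/2}K^{\frac{d+1}{d+2}})$ over $K$ episodes. The conference version of Cao and Krishnamurthy (2020), and later Sinclair et al. (2023), state the bound with the zooming dimension $z$ in place of $d$.

The revised version of Cao and Krishnamurthy reports an error in this analysis, found by Chicheng Zhang. The proof needs each sample to have total weight $1+1/H$ in later decisions, but an inherited sample is used by every child. They recover a zooming bound for a different algorithm, which has no inheritance and warms up new cells in a buffering phase. This leaves open whether the change was necessary. What is the regret of the original algorithm?

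**Our contribution.** We prove three results.

1. We find the exact worst-case exponent of $K$. It exceeds the zooming exponent precisely when $d+2>2(H+1)(z+2)$. The hard instances are deterministic and have two states.
2. The regret can be linear for $2^{\Omega(dH)}$ episodes once $d$ is logarithmic in $H$. In the fixed dimension $d=20$, it can be $K^{0.99}$ at $K=2^H$.
3. Both failures disappear if cells are bisected at random times. This needs no buffering, and the explicit dependence on the branching factor is logarithmic.

The lower bounds rest on one effect. A cell forgets old data at a rate set by its own visits. A split copies an overestimate into many children, and each child must then forget it separately.

## 2 Preliminaries

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, stage-dependent transitions and deterministic rewards $r_h\in[0,1]$. Its optimal value functions are $Q_h^\star$ and $V_h^\star$, and $\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$. Episode $k$ starts from an arbitrary state and visits the pairs $(x_h^k,a_h^k)$. For $K\ge2$ we measure
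$$\mathrm{Reg}(K)=\sum_{k=1}^K\sum_{h=1}^H \mathrm{gap}_h(x_h^k,a_h^k).$$
By telescoping, this has the same expectation as the usual regret, and it equals that regret in a deterministic MDP.

### 2.1 Metric spaces

A *hierarchy* on the metric space $\mathcal S\times\mathcal A$ is a sequence of nested partitions $\mathcal T_0=\{\mathcal S\times\mathcal A\},\mathcal T_1,\dots$ in which the cells of $\mathcal T_\ell$ have diameter at most $2^{-\ell}$. Each cell has at most $\Lambda\ge2$ children. The hierarchy has *dimension $d$* if each cell has at most $c_02^{dj}$ descendants $j$ levels below it.

Our lower bounds use $\{0,1\}\times[0,1)^d$ and $[0,1)^d\times\{0,1\}$ with the $\ell_\infty$ metric. For $\ell\ge1$, a cell of $\mathcal T_\ell$ is the product of a point and a dyadic cube of side $2^{-\ell}$.

### 2.2 Main assumptions

Throughout, the hierarchy has dimension $d$ and each $Q_h^\star$ is $1$-Lipschitz. In all our hard instances $V_h^\star$ is constant, so they also meet the Lipschitz condition on $V_h^\star$ used in earlier zooming analyses.

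### 2.3 Related work

The zooming dimension comes from Lipschitz bandits (Kleinberg et al., 2019; Slivkins, 2014). The update rule and its tabular analysis are due to Jin et al. (2018), and Song and Sun (2019) apply them on a fixed net. We use the clipping device of Simchowitz and Jamieson (2019) in the form given by Cao and Krishnamurthy. Counting the episodes with a large overestimate is familiar from gap-dependent analyses such as Yang et al. (2021).

The guarantee for Adaptive Q-learning is still quoted, for example in the survey of Belomestny et al. (2026), and we know of no earlier counterexample. Touati et al. (2020) point out a missing union bound in its proof, which is a separate matter. Their algorithm initializes new balls afresh, and our lower bounds do not apply to it. Nor do they cover the method of Tiapkin et al. (2023), which randomizes learning rates in order to explore.

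## 3 Main Results

**Definition 1 (Zooming dimension).** An instance has zooming dimension at most $z$, with constant $c$, if $\{\mathrm{gap}_h\le2^{-\ell}\}$ meets at most $c2^{z\ell}$ cells of $\mathcal T_\ell$ for all $h$ and $\ell$.

On our two spaces this agrees with the packing definition of Cao and Krishnamurthy, after changing $c$ by a factor depending on $H$ and $d$.

**Definition 2 (Inheritance exponent).** For $0<z\le d$, let
$$p=\frac{d+2}{2(H+1)},\qquad \sigma=2\Big(1-\frac zd\Big).$$
If $p\le z+2$, put $q_h=z+2$ for all $h$. Otherwise put
$$q_H=z+2,\qquad q_h=\sigma+p-\frac{p\sigma}{q_{h+1}}.$$

In the second case $q_h-q_{h+1}=(q_{h+1}-\sigma)(p-q_{h+1})/q_{h+1}$ and $p-q_h=\sigma(p-q_{h+1})/q_{h+1}$. Hence $z+2=q_H<\dots<q_1<p$.

Section 4 defines the algorithm, its bonus scale $\beta$, and the terms *admissible* and *confident*. The original tuning is admissible, with $\beta=\tilde O(H^{3/2})$. All lower bounds hold for every tie-breaking rule.

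**Theorem 1 (Exact exponent).** *Fix integers $H\ge2$ and $d\ge1$ and a real $z\in(0,d]$. Let $\beta$ be at most polylogarithmic in $K$.*

*(a) With a confident tuning, on any instance of zooming dimension at most $z$, Adaptive Q-learning has $\mathrm{Reg}(K)=\tilde O(K^{1-1/q_1})$ with probability at least $1-\delta$.*

*(b) With any admissible tuning and all large $K$, it has $\mathrm{Reg}(K)=\Omega(K^{1-1/q_1})$ on some deterministic MDP with $\mathcal S=\{0,1\}$, $\mathcal A=[0,1)^d$ and a fixed initial state. This MDP has zooming dimension at most $z$, with a constant independent of $K$.*

**Corollary 1.** *Adaptive Q-learning guarantees the exponent $\frac{z+1}{z+2}$ if and only if $d+2\le2(H+1)(z+2)$. For fixed $H\ge2$ and $z>0$, its exponent tends to $1$ as $d\to\infty$.*

The last claim holds because $q_1\ge pz/(z+2)$.

**Theorem 2 (Exponential dependence on the horizon).** *Let $\mathcal S=[0,1)^d$ and $\mathcal A=\{0,1\}$, and run Adaptive Q-learning with any admissible tuning.*

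*(a) Let $H\ge3$, $d\ge8\log_2(3H)$ and $K\le4^{\lfloor d/4\rfloor(H-2)}$. There is an MDP with a fixed initial state on which, with probability at least $1-H2^{-d}$,*
$$\mathrm{Reg}(K)\ge K/48-O(H^4\beta^2\log K).$$

*(b) Fix $d\ge15$, and let $H\to\infty$ with $K=2^H$ and $\beta=2^{o(H)}$. There are an MDP and a fixed sequence of initial states for which, with probability tending to one,*
$$\mathrm{Reg}(K)\ge K^{1-100d2^{-d}}.$$

**Theorem 3 (Random splitting).** *Suppose $\{\mathrm{gap}_h\le48H2^{-\ell}\}$ meets at most $c2^{z\ell}$ cells of $\mathcal T_\ell$ for all $h$ and $\ell$. Then the randomly splitting variant of Section 4 satisfies, with an absolute implied constant,*
$$\mathbb E\,\mathrm{Reg}(K)=O\Big(H\big(cH^3\log^2\Lambda\,\log^2(HK)\big)^{\frac1{z+2}}K^{\frac{z+1}{z+2}}\Big).$$

We add four remarks.

- For $H=2$ and $z=1$, the zooming exponent fails from $d=17$ on. At $d=100$ the true exponent is about $0.87$ instead of $2/3$. Thus Cao and Krishnamurthy had to change the algorithm: the theorem in their conference version is false.
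- For $d\ge15$ we have $100d2^{-d}<1/(d+2)$. So Theorem 2(b) excludes every bound $C(d)\,\mathrm{poly}(H,\log K)K^{\frac{d+1}{d+2}}$, including the main bound of Sinclair et al. (2019). Their exponent of $K$ is correct for fixed $H$, by Theorem 1(a) with $z=d$.
- Sinclair et al. (2023) state the zooming bound for a tree-based version of the algorithm. We have matched parameters line by line only with the 2019 version. Our lower bounds, however, allow any threshold constant and any admissible bonus of the stated size.
- The buffered algorithm has a stated bound with the factor $H^{\frac52+\frac1{2z+4}}$ and polynomial dependence on the doubling constant, which plays the role of $\Lambda$. Theorem 3 has $H^{1+\frac3{z+2}}$ and $\log\Lambda$, with a larger absolute constant in the near-optimal set. The gain over $H^{5/2}$ comes simply from splitting later.

## 4 Algorithm

Fix an integer $N_0\ge1$ and put $N_\ell=4^\ell N_0$. The learning rate is $\alpha_t=\frac{J+1}{J+t}$ with $J=H$. Each stage keeps a partition into *current* cells. Initially it consists of the root, with count $0$ and value $Q=H$.

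Let $V_h^k(x)$ be the minimum of $H$ and the largest value of a current stage-$h$ cell meeting $\{x\}\times\mathcal A$, at the start of episode $k$. Put $V_{H+1}^k=0$.

**Adaptive Q-learning, stage $h$ of episode $k$.**

1. Among the current cells meeting $\{x_h^k\}\times\mathcal A$, select a cell $B$ of largest value. Play any $a_h^k$ with $(x_h^k,a_h^k)\in B$.
2. Increase the count of $B$ by one, to $t$, and set
$$Q(B)\leftarrow(1-\alpha_t)Q(B)+\alpha_t\big(r_h(x_h^k,a_h^k)+V_{h+1}^k(x_{h+1}^k)+b_t\big).$$
The last bracket is the *target* of the update.
3. If $B\in\mathcal T_\ell$ and $t=N_\ell$, replace $B$ by its children. Each inherits its value and count.

Update number $t$ is made to a cell of depth $\ell(t)=\min\{\ell:t\le N_\ell\}$. Put $\rho_t=2^{-\ell(t)}\le\sqrt{N_0/t}$. A tuning is *admissible* if
$$2\rho_t+\sqrt{H^3/t}\le b_t\le\beta/\sqrt t\qquad\text{for all }t\ge1.$$
This implies $H\le\beta$ and $N_0\le\beta^2$. It is *confident* if also $b_t\ge2\rho_t+\sqrt{H^3\iota/t}$, where
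$$D=\lceil\log_2\Lambda\rceil,\qquad\iota=\big\lceil D(1+\log_4K)+\log(3HK/\delta)\big\rceil.$$

Sinclair et al. (2019) use balls and nets, with $N_0=1$ and $b_t=2\sqrt{H^3\log(4HK/\delta)/t}+4L/\sqrt t$ when the diameter bound is $1$. To transfer our lower bounds, give two distinct points the distance $\frac342^{-\ell}$, where $\ell$ is the greatest depth at which they share a cell. Then $Q_h^\star$ is Lipschitz with $L=4/3$. The balls of radius $2^{-\ell}$ are the cells of $\mathcal T_\ell$, and a half-radius net of a cell has one point in each child. On this metric space their algorithm is exactly the one above.

**Random splitting.** Connect each cell of $\mathcal T_\ell$ to its children by a binary tree of depth $D$, allowing nodes with one child. The cell and the inserted nodes below it have *level* $\ell$. Take
$$\delta=\frac1{HK},\qquad J=72H\iota,\qquad N_0=H^2J\iota,\qquad b_t=3\sqrt{N_0/t},$$
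and replace step 3 by the following.

3′. Toss a coin with heads probability $\pi_t=\alpha_t/(3H)$. If it lands heads, $B$ has level $\ell$ and $t>N_\ell$, replace $B$ by its at most two children. Each inherits its value and count.

## 5 Proof sketch

Suppose a cell is overestimated by $\lambda$ when its count is $s$. A descendant with count $t$ retains about $\lambda(s/t)^{H+1}$ of this error. Bringing all descendants to count $t$ takes about $s(t/s)^{1+d/2}$ visits. Reducing the error to $\varepsilon$ everywhere therefore takes about
$$s(\lambda/\varepsilon)^p\text{ visits.}$$

These visits cost regret $\varepsilon$ each if the cell is a shelf on which the gap is $\varepsilon$. Zooming dimension $z$ permits a shelf of side $\varepsilon^{1-z/d}$, which splits at count $s\approx\varepsilon^{-\sigma}$. If the next stage can supply $\lambda^{-q}$ overestimates of size $\lambda$, we can fill the shelf using $\lambda=\varepsilon^{\sigma/q}$. The result is $\varepsilon^{-(\sigma+p-p\sigma/q)}$ overestimates of size $\varepsilon$, which is the recursion in Definition 2. Lemma 3 shows that no other arrangement does more damage.

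For Theorem 2, each stage splits once while the next stage is still overestimated. Its visits are then spread over $2^d$ children, so its own error lasts a constant factor longer or more. These factors multiply across stages.

That construction depends on the timing of the splits. Under rule 3′, a sample is unlikely to meet a split before it is forgotten. A potential argument shows that its *expected* total weight is again at most $1+1/H$.

## 6 Discussion

Deterministic splitting with inheritance can lose both the zooming exponent and polynomial dependence on the horizon, and random splitting recovers both. The examples need a fairly large dimension, so they do not conflict with good performance on low-dimensional benchmarks.

Our lower bounds are worst-case statements, and the instances may depend on $K$. The transitions in Theorem 1(b) are discontinuous, as the Lipschitz assumption on $Q^\star$ allows. We do not know the exponent under Lipschitz transitions. Theorem 3 is proved in expectation only.

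## A Appendix

### A.1 Weights and optimism

Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ and $w_t^s=\sum_{i\le s}\alpha_t^i$.

**Lemma 1 (Jin et al., 2018, Lemma 4.1).** *For $t,i\ge1$,*
$$\sum_{j\le t}\alpha_t^j=1,\qquad\sum_{j\le t}(\alpha_t^j)^2\le\frac{2J}t,\qquad\frac1{\sqrt t}\le\sum_{j\le t}\frac{\alpha_t^j}{\sqrt j}\le\frac2{\sqrt t},\qquad\sum_{s\ge i}\alpha_s^i=1+\frac1J.$$

Until Section A.5 we have $J=H$. Telescoping gives $w_t^s=\prod_{j=s+1}^t(1-\alpha_j)=\prod_{m=0}^H\frac{s+m}{t+m}$. Since $\alpha_t^i=\alpha_iw_t^i$, we get
$$\Big(\frac st\Big)^{H+1}\le w_t^s\le\Big(\frac{s+H}{t+H}\Big)^{H+1},\qquad w_t^s\le\frac st,\qquad\alpha_t^i\le(H+1)^{H+2}\frac{i^H}{t^{H+1}}.\tag{1}$$

The *history* of a current cell with count $t$ is the list $k_1<\dots<k_t$ of episodes that updated it or an ancestor. At a given stage, the count and history of an episode are those of its selected cell before the update. Define
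$$\phi_h^k=(V_h^k-V_h^\star)(x_h^k),\qquad u_h^k=\phi_h^k+\mathrm{gap}_h(x_h^k,a_h^k)\le H,\qquad\Phi(B)=\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i},$$
with $\phi_{H+1}^k=u_{H+1}^k=0$.

**Lemma 2.** *The following holds with probability at least $1-\delta$ for a confident tuning. It holds surely for an admissible tuning if each $V_h^\star$ is constant. All $\phi_h^k$ are nonnegative, and every current cell $B$ with count $t\ge1$ satisfies*
$$\rho_t+\Phi(B)\le Q(B)-Q_h^\star(x,a)\le\frac{4\beta}{\sqrt t}+\Phi(B)\qquad\text{for all }(x,a)\in B.\tag{2}$$

*Proof.* Unrolling the update gives
$$Q(B)-Q_h^\star(x,a)=\Phi(B)+\sum_i\alpha_t^i\big(Q_h^\star(x_h^{k_i},a_h^{k_i})-Q_h^\star(x,a)+b_i+\xi_i\big),$$
where $\xi_i$ is $V_{h+1}^\star(x_{h+1}^{k_i})$ minus its conditional mean. The difference of $Q_h^\star$ values is at most $\rho_i$ in absolute value. If $V_{h+1}^\star$ is constant, then $\xi_i=0$.

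Otherwise, fix $h$, $t$ and a cell of depth $\lfloor\log_4K\rfloor+1$. Every current cell is a union of such cells. The episodes that update the current cell containing the fixed cell are stopping times. By Azuma–Hoeffding, $|\sum_i\alpha_t^i\xi_i|\le H\sqrt{J\iota/t}$ except with probability $2e^{-\iota}$. The union bound over all choices costs at most $2\delta/3$.

Lemma 1 and the conditions on $b_i$ now give (2). Backward induction on $h$ gives $\phi_h^k\ge0$. ∎

In particular, an episode with count $t$ and history $k_1,\dots,k_t$ satisfies
$$u_h^k\le\frac{4\beta}{\sqrt{t\vee1}}+\sum_{i=1}^t\alpha_t^iu_{h+1}^{k_i}.\tag{3}$$
In our hard instances $Q_h^\star\le H-1$, so the lower bound in (2) also holds at $t=0$, with $\rho_0=1$.

### A.2 Proof of Theorem 1(a)

Here $\lesssim$ hides a factor $C(\beta\log K)^C$, with $C$ depending only on $H,d,z,c_0,c$. We work on the event of Lemma 2. For $\zeta\in[0,d]$, put $\sigma_\zeta=2(1-\zeta/d)$ and
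$$F_\zeta(q)=\max\{\zeta+2,\ q,\ \sigma_\zeta+p-p\sigma_\zeta/q\}.$$

**Lemma 3 (Propagation of errors).** *Let $\varepsilon=2^{-j}\le1$, and let $Z$ meet $\lesssim\varepsilon^{-\zeta}$ cells of $\mathcal T_j$. Suppose $q\ge2$ and $\#\{k:u_{h+1}^k>\lambda\}\lesssim\lambda^{-q}$ for all $\lambda\in(0,1]$. Then*
$$\#\{k:(x_h^k,a_h^k)\in Z,\ u_h^k>\varepsilon\}\lesssim\varepsilon^{-F_\zeta(q)}.$$
*For $h=H$ the bound is $\varepsilon^{-(\zeta+2)}$.*

*Proof.* We may assume $\varepsilon\ge1/K$. Set
$$\lambda_0=\varepsilon^{\sigma_\zeta/q}\in[\varepsilon,1],\qquad\kappa_\lambda=(\varepsilon/\lambda)^{1/(H+1)},\qquad\tau=\max\{64\beta^2\varepsilon^{-2},\ \varepsilon^{-\sigma_\zeta}/\kappa_{\lambda_0}\}.$$

*Small counts.* An episode with count at most $\tau$ selects a cell of depth $\ell$ with $4^\ell\le4\tau$. The set $Z$ meets $\lesssim\varepsilon^{-\zeta}\max\{1,(2^\ell\varepsilon)^d\}$ cells of depth $\ell$, and each is selected at most $N_\ell\lesssim4^\ell$ times. Summing over $\ell$, the number of these episodes in $Z$ is
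$$\lesssim\varepsilon^{d-\zeta}\tau^{1+d/2}\lesssim\varepsilon^{-(\zeta+2)}+\varepsilon^{-\sigma_\zeta}(\lambda_0/\varepsilon)^p\lesssim\varepsilon^{-F_\zeta(q)}.$$
For $h=H$, (3) shows that only counts up to $64\beta^2\varepsilon^{-2}$ matter. This gives the last claim.

*Large counts.* By (3), each remaining episode has $\sum_i\alpha_t^iu_{h+1}^{k_i}>\varepsilon/2$. Let $\lambda$ range over the $n\lesssim1$ numbers $\lambda_0,\lambda_0/2,\dots$ that are at least $\varepsilon/4$. Define functions of the episode by
$$f_{\lambda_0}=u_{h+1}\mathbf 1\{u_{h+1}>\lambda_0/2\},\qquad f_\lambda=u_{h+1}\mathbf 1\{\lambda/2<u_{h+1}\le\lambda\}\quad(\lambda<\lambda_0).$$
Then $u_{h+1}\le\varepsilon/4+\sum_\lambda f_\lambda$ and $\sum_kf_\lambda(k)\lesssim\lambda^{1-q}$. So each remaining episode has $\sum_i\alpha_t^if_\lambda(k_i)>\varepsilon/(4n)$ for some $\lambda$.

Call index $i$ *old* if $i\le\theta\kappa_\lambda t$, and *recent* otherwise, where $\theta\le1/4$ is chosen below. By (1), for $\lambda<\lambda_0$ the old indices contribute $\lesssim\lambda(\theta\kappa_\lambda)^{H+1}=\theta^{H+1}\varepsilon$. For $\lambda=\lambda_0$, we instead bound each weight and use $t>\tau$. The contribution is then
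$$\lesssim\lambda_0^{1-q}(\theta\kappa_{\lambda_0})^H/\tau\le\theta^H\varepsilon.$$
Choose $\theta$, with $1/\theta\lesssim1$, so that both are at most $\varepsilon/(8n)$. The recent indices then contribute more than $\varepsilon/(8n)$.

Now fix an episode that made update number $i$. An episode with count $t$ that has it in its history makes update $t+1$ to a descendant of depth $\ell(t+1)$. Each descendant receives that update only once. Since $4^{\ell(t+1)-\ell(i)}\le4t/i$, there are at most $c_0(4t/i)^{d/2}$ such episodes. The total weight of the fixed episode, over all occasions on which it is recent, is therefore
$$\lesssim\sum_{i\le t\le\min\{K,\,i/(\theta\kappa_\lambda)\}}\frac1t\Big(\frac ti\Big)^{d/2-H}\lesssim\max\{1,(\lambda/\varepsilon)^{p-1}\}.$$
By Markov's inequality, the number of remaining episodes associated with $\lambda$ is
$$\lesssim\lambda^{-q}(\lambda/\varepsilon)+\lambda^{-q}(\lambda/\varepsilon)^p.$$
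The first term is $\lesssim\varepsilon^{-q}$. The second is monotone in $\lambda\in[\varepsilon/4,\lambda_0]$, so it is $\lesssim\varepsilon^{-q}+\varepsilon^{-\sigma_\zeta}(\lambda_0/\varepsilon)^p$. ∎

We now show by backward induction that
$$\#\{k:u_h^k>\varepsilon\}\lesssim\varepsilon^{-q_h}\qquad(0<\varepsilon\le1).\tag{4}$$
An episode with $u_h^k\in(\varepsilon,2\varepsilon]$ plays in $Z=\{\mathrm{gap}_h\le2\varepsilon\}$. Apply Lemma 3 to this set with $\zeta=z$ for dyadic $\varepsilon<1/2$, and to the whole space for $\varepsilon=1/2$. Since $F_z(q_{h+1})=q_h$, summing over scales gives (4). Hence $\mathrm{Reg}(K)\le\sum_{h,k}u_h^k\lesssim K\varepsilon+\varepsilon^{1-q_1}$. Take $\varepsilon=K^{-1/q_1}$. ∎

### A.3 Proof of Theorem 1(b)

Constants in this section depend only on $H,d,z$. Note that $\sigma<2$.

**Rewards.** Given small numbers $\varepsilon_1,\dots,\varepsilon_H$, choose integers $\ell_h$ with $\varepsilon_h^{\sigma/2}/4<2^{-\ell_h}\le\varepsilon_h^{\sigma/2}/2$. For small $\varepsilon_h$ we have $2^{-\ell_h}\ge2\varepsilon_h$. Define the shelf $Y_h=[\frac12,\frac12+2^{-\ell_h})^d$ and
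$$g_h(a)=\min\{\tfrac12,\ \|a\|_\infty,\ \varepsilon_h+\mathrm{dist}(a,Y_h)\},\qquad r_h(x,a)=\tfrac12-g_h(a).$$
For any transitions, $V_h^\star=(H-h+1)/2$ and $\mathrm{gap}_h=g_h$. In particular, $Q_h^\star$ is $1$-Lipschitz.

For $r=2^{-\ell}<1/2$, the set $\{g_h\le r\}$ meets $O(1)$ cells of $\mathcal T_\ell$ near $a=0$. It meets other cells only if $r\ge\varepsilon_h$, and then their number is $O(1+\varepsilon_h^{d-z}r^{-d})=O(r^{-z})$. So the zooming dimension is at most $z$, with a uniform constant.

We use the following pigeonhole fact.

(†) *Let $j\ge\ell_h$. At each of the first $M_h(j)=\frac34N_j2^{d(j-\ell_h)}$ visits to state $1$ at stage $h$, some point of $\{1\}\times Y_h$ lies in a current cell with count below $N_j$.*

Indeed, the shelf contains $2^{d(j-\ell_h)}$ cells of depth $j$, and splitting each takes $N_j-N_{j-1}=\frac34N_j$ visits of its own. If the cell in (†) has $Q-Q_h^\star\ge2\varepsilon_h$ at that point, then $\phi_h^k\ge\varepsilon_h$.

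**The case $p>z+2$.** Here $\sigma>0$. Start in state $1$, and let
$$x_{h+1}=x_h\,\mathbf 1\{a_h\in Y_h\}.$$
We define constants $c_H,\dots,c_1>0$ in turn, link the scales by $\varepsilon_{h+1}=(c_{h+1}\varepsilon_h^\sigma/16)^{1/q_{h+1}}$, and prove the following for small $\varepsilon_1$.

*Claim. The first $c_hN_0\varepsilon_h^{-q_h}$ visits to state $1$ at stage $h$ have $\phi_h^k\ge\varepsilon_h$.*

For $h=H$, take the largest $j$ with $2^{-j}\ge2\varepsilon_H$. By (2), the cell in (†) has $Q-Q_H^\star\ge\rho_t\ge2\varepsilon_H$. Also $M_H(j)\ge c_HN_0\varepsilon_H^{-(z+2)}$ for a constant $c_H>0$.

For $h<H$, put $N=N_{\ell_h}$, so that
$$N\le16N_0\varepsilon_h^{-\sigma}=c_{h+1}N_0\varepsilon_{h+1}^{-q_{h+1}}.$$
The episodes that reach state $1$ at stage $h+1$ are exactly those that play in $\{1\}\times Y_h$. Until this cell is split, each of them raises the count of the current cell containing it. Thus its updates $N/4+1,\dots,N$ are among the first $N$ such episodes. By induction, they all have $\phi_{h+1}\ge\varepsilon_{h+1}$.

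Let $j$ be the largest integer with $\frac34\varepsilon_{h+1}4^{-(H+1)(j-\ell_h)}\ge2\varepsilon_h$. We have $j\ge\ell_h$, because $\varepsilon_h/\varepsilon_{h+1}\to0$ as $\varepsilon_1\to0$. Let $B$ be the cell in (†), with count $t<N_j$. If $t\le N$, then $\rho_t\ge2^{-\ell_h}\ge2\varepsilon_h$. Otherwise (1) gives
$$\Phi(B)\ge\varepsilon_{h+1}\,w_t^N\big(1-w_N^{N/4}\big)\ge\tfrac34\varepsilon_{h+1}(N/N_j)^{H+1}\ge2\varepsilon_h.$$
In both cases (2) yields $\phi_h^k\ge\varepsilon_h$. Finally,
$$M_h(j)=\tfrac34N\,4^{(1+d/2)(j-\ell_h)}=\Omega\big(N_0\varepsilon_h^{-\sigma}(\varepsilon_{h+1}/\varepsilon_h)^p\big)=\Omega\big(N_0\varepsilon_h^{-q_h}\big).$$
This defines $c_h$ and proves the claim.

Take $\varepsilon_1=(c_1/K)^{1/q_1}$. Then all $K$ episodes have $u_1^k\ge\varepsilon_1$. An episode whose first gap is below $\varepsilon_1$ plays in $Z=\{1\}\times[0,\varepsilon_1)^d$. Apply Lemma 3 with $\zeta=0$ and a dyadic $\varepsilon\in[\varepsilon_1/2,\varepsilon_1)$, using (4) at stage $2$. The number of these episodes is $\lesssim\varepsilon_1^{-F_0(q_2)}$. Since $2<q_2<p$,
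$$F_0(q_2)=p-2(p/q_2-1)<p-\sigma(p/q_2-1)=q_1,$$
so that number is $o(K)$. Hence $\mathrm{Reg}(K)\ge K\varepsilon_1/2=\Omega(K^{1-1/q_1})$.

**The case $p\le z+2$.** Let the state always be $1$, and take every $\varepsilon_h=(c_H/K)^{1/(z+2)}$. The argument for $h=H$ above gives $u_H^k\ge\varepsilon_H$ for all $k$. By Lemma 3 with $h=H$ and $\zeta=0$, only $\lesssim\varepsilon_H^{-2}$ episodes have their last gap below $\varepsilon_H$. This is $o(K)$, so $\mathrm{Reg}(K)\ge K\varepsilon_H/2$. ∎

### A.4 Proof of Theorem 2

In both instances each $V_h^\star$ is constant. The state $y=(\frac34,\dots,\frac34)$ is absorbing, and no other state in $[\frac12,1)^d$ is ever visited. We first show that errors stay small along routes that lead to $y$.

**Lemma 4.** *There is $W=O(H^4\beta^2\log K)$, with $W\ge1$, for which the following holds. Let $E$ be a single state-action pair or a cell of depth at least $1$. Suppose that at stage $h$, every play in the cell of $\mathcal T_1$ containing $E$ lies in $E$ and leads to $y$. Then $\sum_k(u_h^k)^2\le W$, where the sum is over the plays in $E$ made until $E$ is split, or over all of them if $E$ is a pair.*

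*Proof.* The first $N_0$ episodes, which update the root, contribute at most $N_0H^2$. Let $\mathcal K$ consist of the other episodes in the sum. They have distinct counts, and their histories consist of the root updates followed by the earlier members of $\mathcal K$.

The matrix $(\alpha_t^i)$ has row sums $1$ and column sums $1+1/H$. Its $\ell_2$ operator norm is therefore at most $\sqrt{1+1/H}$. By (3),
$$\|u_h\|_{\ell_2(\mathcal K)}\le4\beta\sqrt{1+\log K}+\sqrt{1+1/H}\,\Big(H\sqrt{N_0}+\|u_{h+1}\|_{\ell_2(\mathcal K)}\Big).\tag{5}$$
Let $U_h$ be the $\ell_2$ norm of $u_h$ over the episodes $k>N_0$ with $x_h^k=y$. Apply (5) to $(y,0)$ and $(y,1)$, which involve disjoint sets of episodes. Minkowski's inequality gives
$$U_h\le O(H\beta\sqrt{\log K})+\sqrt{1+1/H}\,U_{h+1},$$
so $U_h=O(H^2\beta\sqrt{\log K})$. Now apply (5) to $E$, using $\|u_{h+1}\|_{\ell_2(\mathcal K)}\le U_{h+1}$. ∎

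**Proof of (a).** Put $\nu=\lfloor d/4\rfloor$. Let $\ell_{H-1}$ be the least $\ell\ge1$ with $N_\ell\ge8H(H+1)$. For $1\le h\le H-1$, set
$$\ell_h=\ell_{H-1}+\nu(H-1-h),\qquad X_h=[0,2^{-\ell_h})^d.$$

Episodes start at the origin. At stage $1$, action $0$ earns $1/48$ and leads to $y$. Action $1$ leads to a uniform point of $X_2$, and we then call the episode *live*. All other rewards are zero. At stages $2,\dots,H-2$, the state moves to $\min\{2^\nu x,\frac34\}$ coordinatewise. At stage $H-1$ it stays put. Thus, for $2\le h<H$, successive live episodes visit independent uniform points of $X_h$.

Put $m_h=2N_{\ell_{h-1}}$ and $v_h=\frac18e^{-(H-h)/H}$. We show for $h=H,\dots,2$ that the first $m_h$ live episodes have $V_h^k(x_h^k)\ge v_h$. All targets are nonnegative, and those of root updates are at least $2$.

At stage $H$, these episodes have count at most $3N_{\ell_{H-1}}$. If $\ell_{H-1}=1$, this is at most $N_2$, so all bonuses in their histories are at least $1/2$. Otherwise it is below $96H(H+1)$, and the bonuses are at least $\sqrt{H^2/(96(H+1))}\ge1/8$. This settles stage $H$.

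For $h<H$, put $N=N_{\ell_h}$ and $n=N/(H(H+1))\ge8$. The probability that a given child cube of $X_h$ receives at least $n$ of the first $m_h=2\cdot4^\nu N$ live episodes is at most
$$\Big(\frac{e\,m_h2^{-d}}{n}\Big)^n\le\big(2eH(H+1)2^{-d/2}\big)^n\le2^{-dn/4}\le2^{-2d}.$$
With probability at least $1-H2^{-d}$, this happens for no child at any stage. Assume so.

Through the first $m_{h+1}=2N$ live episodes, every target of a cell meeting $X_h\times\mathcal A$ is at least $v_{h+1}$. Hence so is its value. By the end of these episodes some action $a$ has been played in $X_h$ at least $N$ times, so $X_h\times\{a\}$ has been split.

From then until live episode $m_h$, the count of the current cell containing $(x,a)$, for any $x\in X_h$, starts at $N$ or more and rises by at most $n$. By (1), its value stays at least
$$(1+n/N)^{-(H+1)}v_{h+1}\ge e^{-1/H}v_{h+1}=v_h.$$
This completes the induction.

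Since $K\le m_2$, the value of action $1$ at stage $1$ is always at least $v_2>1/24$. Each play of action $0$ there has $u_1^k\ge1/48$, so Lemma 4 allows at most $48^2W$ of them. Every other episode has regret $1/48$. ∎

**Proof of (b).** Now $2^d$ is a constant, so we first bring each cell close to its splitting threshold. Throughout, $H$ is large.

*Parameters.* Let $T=\lceil4HW\rceil=K^{o(1)}$. Let $\ell_2$ be the largest $\ell$ with $3N_\ell\le K$, and put $\ell_h=\ell_2-(h-2)$ and $X_h=[0,2^{-\ell_h})^d$. Let $G-1$ be the last $h$ with $\ell_h\ge2$ and $N_{\ell_h}\ge HT$. Then $1\le G-2\le H/2$ and $2^{-\ell_{G-1}}=K^{-o(1)}$.

Choose integers $m_2,\dots,m_G$ such that, for $h<G$,
$$m_h=4m_{h+1},\qquad 4dN_{\ell_h}/H\le m_h\le8dN_{\ell_h}/H.$$
In particular, $m_h\ge4T$ for $h<G$. Put
$$v_h=2^{-\ell_{G-1}}\exp\big(-130d2^{-d}(G-h)\big),\qquad\Delta=v_2/2\ge K^{-94d2^{-d}-o(1)}.$$

*The MDP.* Action $0$ earns $\Delta$ at stage $1$ and $1/2$ at later stages. Action $1$ earns nothing. Take two dyadic cubes of side $1/2$ containing neither the origin nor $y$. Put distinct states $y_1,\dots,y_{G-1}$ in one, and a state $y_*$ in the other. The transitions are as follows.

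- An episode started at $y_h$, for $2\le h<G$, stays there until it arrives at the origin at stage $h$.
- At stage $1$, both actions at $y_1$, and action $1$ at $y_*$, lead to a uniform point of $X_2\setminus\{0\}$. These episodes are *live*.
- At a stage $2\le h<G$, action $0$ takes $x\in X_h\setminus\{0\}$ to $2x$.
- All other transitions lead to $y$.

*Initial states.* Start $N_0$ episodes at $y$. Next, for each $2\le h<G$, start $N_{\ell_h}-N_0-m_h+T$ episodes at $y_h$. Then start $m_2$ episodes at $y_1$ and $3m_2$ episodes at $y_*$. This uses at most $3N_{\ell_2}\le K$ episodes. Start the rest at $y$.

*Few episodes leave the route.* For $2\le h<G$, a play in $X_h\times\{1\}$ has $u_h^k\ge1/2$. Lemma 4 allows at most $4W$ such plays until that cell is split, which is too few to split it. So there are at most $T$ such plays over all these stages.

*Propagation.* By a Chernoff bound, with probability at least $1-H2^d\exp(-H2^{-d})$, no child cube of any $X_h$ with $2\le h<G$ receives more than $8m_h2^{-d}$ of the first $4m_h$ live episodes. On this event, we show for $h=G,\dots,2$ that every live episode with number in $(m_h,4m_h]$ that reaches $X_h$ has $\phi_h^k\ge v_h$.

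At stage $G$ the relevant counts are at most $N_0+m_{G-1}\le N_{\ell_{G-1}}$. The claim follows from (2), applied to action $0$.

Let $h<G$ and $N=N_{\ell_h}$. After $j$ live episodes, if $X_h\times\{0\}$ has not been split, the current cell containing it has count between $N-m_h+j$ and $N-m_h+j+T$. So it is split by live episode $m_h$. Moreover, its last $m_h/2$ updates come from live episodes numbered in $(m_h/4,m_h]=(m_{h+1},4m_{h+1}]$.

These updates have $\phi_{h+1}\ge v_{h+1}$ by induction. By (1), their total weight at the split is at least
$$1-\exp\big(-Hm_h/(4N)\big)\ge1-e^{-d}.$$
From the split until live episode $4m_h$, every current cell $B\subset X_h\times\{0\}$ has count at most $N+8m_h2^{-d}$. Therefore
$$\Phi(B)\ge(1-e^{-d})\exp(-128d2^{-d})\,v_{h+1}\ge v_h,$$
and (2) completes the induction.

*Regret.* The live episodes started at $y_*$ have numbers in $(m_2,4m_2]$. Hence every target in the history of the cell containing $(y_*,1)$ is at least $V_2^\star+2\Delta$. This includes the root targets, whose bonuses are at least $2$.

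A play of action $0$ at $y_*$ therefore has $u_1^k\ge\Delta$, and Lemma 4 allows at most $W/\Delta^2$ of them. This is $o(m_2)$, since $m_2=\Omega(K/H)$ and $188d2^{-d}<1$. The other episodes started at $y_*$ have regret at least $\Delta$ each, so
$$\mathrm{Reg}(K)\ge m_2\Delta\ge K^{1-100d2^{-d}}.\qquad∎$$

### A.5 Proof of Theorem 3

Put $\chi=1+1/H$. In this section, define $\Phi$ using the positive parts $(\phi_{h+1}^{k_i})^+$. Let $\Phi_h^k$ be its value for the cell selected at stage $h$ of episode $k$.

**Lemma 5 (Expected weight of a sample).** $\ \mathbb E\sum_k\Phi_h^k\le\chi\,\mathbb E\sum_k(\phi_{h+1}^k)^+$.

*Proof.* Let $\psi(t)=1+\chi t/(J+1)$. Since $\psi(t)\le2/\alpha_t$ and $J\ge3H+2$,
$$\pi_t\psi(t)\le\frac2{3H}\le\frac{J/H-1}{J+1}=\frac\chi{\alpha_t}-\psi(t).$$
Thus $(1+\pi_t)\psi(t)\le\chi/\alpha_t$.

Consider the potential $\Psi=\sum_B\psi(t_B)\Phi(B)$, summed over the current cells $B$ of stage $h$ with counts $t_B$. Suppose episode $k$ updates a cell with count $t$. Condition on everything before the coin toss. The expected contribution of this cell, or of its children, is then at most
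$$\frac\chi{\alpha_{t+1}}\Big((1-\alpha_{t+1})\Phi_h^k+\alpha_{t+1}(\phi_{h+1}^k)^+\Big)=(\psi(t)-1)\Phi_h^k+\chi(\phi_{h+1}^k)^+.$$
So $\Psi$ has expected increment at most $\chi(\phi_{h+1}^k)^+-\Phi_h^k$. It starts at zero and is nonnegative, which proves the lemma. ∎

*Cells split soon enough.* Fix $h$, $\ell$ and a cell of depth $\lfloor\log_4K\rfloor+1$, and follow the current cell containing it. The coins for its updates $N_\ell+1,\dots,2N_\ell$ are independent, with expected number of heads at least $J/(9H)=8\iota$. They show fewer than $D$ heads with probability at most $e^{-\iota}$. The union bound over all choices costs at most $\delta/3$.

Outside this event, induction on $\ell$ shows that the level exceeds $\ell$ after update $2N_\ell$. Hence update $t$ is always made to a cell of diameter at most $\sqrt{2N_0/t}$.

*Optimism.* The proof of Lemma 2 now applies, with this diameter bound and the noise bound $H\sqrt{J\iota/t}=\sqrt{N_0/t}$. With probability at least $1-\delta$, every episode with count $t$ satisfies
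$$\phi_h^k\ge0,\qquad u_h^k\le s_t+\Phi_h^k,\qquad\text{where }s_t=12\sqrt{N_0/(t\vee1)}.$$

*Clipping.* Write $\mathrm{gap}_h^k$ for the gap of the played pair. If $(H+1)s_t<\mathrm{gap}_h^k$, then $s_t<u_h^k/(H+1)$, and so $u_h^k\le\chi\Phi_h^k$. On the good event we therefore have
$$(\phi_h^k)^++\mathrm{gap}_h^k\le\chi\Phi_h^k+s_t\mathbf 1\{\mathrm{gap}_h^k\le(H+1)s_t\}.$$
Off that event, the left side is at most $2H$.

Let $A_h$, $R_h$ and $S_h$ be the expected sums over $k$ of $(\phi_h^k)^+$, of $\mathrm{gap}_h^k$ and of the last term, respectively. Lemma 5 gives $A_h+R_h\le\chi^2A_{h+1}+S_h+2$. Multiplying by $\chi^{2(h-1)}$ and summing over $h$ yields
$$\mathbb E\,\mathrm{Reg}(K)\le e^2\sum_h(S_h+2).$$

*The clipped sum.* Counts $t\le N_0$ contribute $O(N_0)$ to $S_h$. Now let $N_{\ell-1}<t\le N_\ell$. The selected cell has undergone no split at level $\ell$, so it is a union of cells of $\mathcal T_\ell$. Each cell of $\mathcal T_\ell$ is therefore played in at most $N_\ell$ such episodes.

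These episodes have $s_t\le24\cdot2^{-\ell}$, and they contribute only if their gap is at most $48H2^{-\ell}$. For every $j\ge0$, it follows that
$$S_h=O\Big(cN_0\sum_{\ell\le j}2^{(z+1)\ell}+K2^{-j}\Big).$$
If $K\ge cN_0$, choose $2^j$ within a factor $2$ of $(K/(cN_0))^{1/(z+2)}$. This gives
$$\mathbb E\,\mathrm{Reg}(K)=O\Big(H(cN_0)^{\frac1{z+2}}K^{\frac{z+1}{z+2}}\Big).$$
If $K<cN_0$, the same bound follows from $\mathbb E\,\mathrm{Reg}(K)\le HK$. Finally, $N_0=72H^3\iota^2$ and $\iota=O(\log\Lambda\,\log(HK))$. ∎
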